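# Approximating Simple Continuous Linear Programs with Sparse Trigonometric Data Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simple continuous linear program (*SP*) has one decision function and one integral constraint. For Lipschitz data, the recurrence method finds about $n$ bits of its optimal value by using $2^n$ intervals. We show that this cost cannot be made polynomial unless P = PSPACE. Let the horizon and both constraint coefficients equal 1. Let the data be sums of sines and cosines, listed term by term, with rational coefficients and integer frequencies written in binary. Then computing the value to $n$ bits is PSPACE-complete, even if the right-hand side is the constant 1. If the right-hand side is a positive sum of the same form, approximation within any constant factor is PSPACE-hard. Large frequencies are necessary for these results. We also construct a single program, with a polynomial-time computable $C^\infty$ profit function, for which it is PSPACE-hard to decide whether the optimal solution is on or off near a given time.

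**Keyword**—Continuous linear program; Recurrence method; Computational complexity; Sparse trigonometric polynomial

## 1. INTRODUCTION

This paper concerns the smallest member of Bellman's family of continuous linear programs. Given constants $T,\beta>0$ and $\gamma\ge0$, and continuous functions $f$ and $g$, the simple continuous linear program is

$$
\begin{aligned}
(SP):\quad&\text{maximize}&&\int_0^T f(t)x(t)\,dt\\
&\text{subject to}&&\beta x(t)-\gamma\int_0^t x(s)\,ds\le g(t),\quad t\in[0,T],
\end{aligned}
$$

over nonnegative bounded measurable functions $x$. Its dual, over functions $w$ of the same kind, is

$$
\begin{aligned}
(DSP):\quad&\text{minimize}&&\int_0^T g(t)w(t)\,dt\\
&\text{subject to}&&\beta w(t)-\gamma\int_t^T w(s)\,ds\ge f(t),\quad t\in[0,T].
\end{aligned}
$$

Continuous linear programs go back to [Bellman (1957)]. Duality was developed in [Tyndall (1965), Levinson (1966)], and the structure and computation of solutions in [Pullan (1995), Weiss (2008), Bampou and Kuhn (2012)], among others. For (*SP*), [Wen et al. (2009)] solved the discretized dual by a backward recurrence on $2^n$ intervals. [Wen (2009)] made each step cheap by replacing the minima of $f$ and $g$ with midpoint values, and bounded the error in the value by $O(2^{-n})$ for Lipschitz data. The number of steps remains exponential in the number of correct bits. Since (*SP*) is scalar and its dual has an explicit recurrence, one may hope that a better method avoids this cost.

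We prove that no polynomial-time method exists unless P = PSPACE. All our results have $\beta=\gamma=T=1$.

- For $g\equiv1$ and $f$ an explicit sum of sinusoids with binary frequencies, computing the value to $n$ bits is PSPACE-complete. If $g$ may be a positive sum of the same form, constant-factor approximation is already PSPACE-hard (Theorems 1 and 2).
- For the latter class, step solutions attaining half the optimum cannot always be described by polynomial-size circuits, unless PSPACE equals the counting hierarchy (Corollary 1).
- For $g\equiv1$ and one fixed polynomial-time computable $f\in C^\infty[0,1]$, the optimal on/off schedule is PSPACE-hard (Theorem 3).

The closest earlier result is [Kawamura (2010)]: an equation $y'=G(t,y)$ with $G$ Lipschitz and polynomial-time computable can have a PSPACE-complete solution. [Kawamura et al. (2014)] obtained this with $G$ of class $C^1$. In both papers $G$ oscillates in $y$ so as to read digits of the state. The dual of (*SP*) allows only $G(t,y)=\max\{0,y+F(t)\}$, whose dependence on $y$ is fixed, monotone and convex. To our knowledge, the lower bounds previously available for this equation were those inherited from integration, which is #P-hard [Friedman (1984)]; see [Fono et al. (2026)] for related results on linear equations. PSPACE-hardness is also known for hierarchically specified finite linear programs [Marathe et al. (1994)], where the computation is written into the constraint matrix. Here the constraint operator is the same in every instance.

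We use several known ideas. Evaluating formulas by commutators is due to [Barrington (1989)], with a matrix version in [Ben-Or and Cleve (1992)] and an application to PSPACE in [Cai and Furst (1991)]. From [Kawamura (2010)] we take the use of finer scales for higher levels of a formula, and the packing of all inputs into one function. Encoding Boolean constraints in sparse polynomials goes back to [Plaisted (1984)]. The new steps are an exact realization of Möbius maps by the dual of (*SP*), a commutator identity that uses only convex maps, and the generation of exponentially many such maps by polynomially many sinusoids.

Section 2 collects duality, upper bounds and approximation tools. Section 3 shows how the dual equation evaluates formulas. Section 4 proves the hardness theorems.

We write $V(f,g)$ for the optimal value of (*SP*), $z_+=\max\{z,0\}$, and $\|\cdot\|$ for the supremum norm. The symbol "poly" denotes a polynomial in the input length. To compute a number to $n$ bits is to find a rational within $2^{-n}$ of it, with $n$ given in unary.

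## 2. PRELIMINARY RESULTS

The following assumption holds throughout.

**Assumption 1.** $\beta=\gamma=T=1$, the functions $f$ and $g$ are continuous, and $g>0$.

Put $F(t)=f(1-t)$. The continuous form of the backward recurrence is

$$z(t)=F(t)+\int_0^t z_+(s)\,ds,\qquad 0\le t\le1.\tag{1}$$

By Picard iteration, Eq.(1) has a unique bounded solution for every bounded measurable $F$. If $F$ has a continuous derivative $u$, then Eq.(1) says that $z(0)=F(0)$ and

$$z'=z_++u.\tag{2}$$

We call $u$ the *forcing*. Eq.(2) is preserved when $z$ and $u$ are multiplied by the same positive constant. The next two lemmas are standard.

**Lemma 1.** We have $V(f,g)=\int_0^1g(1-t)z_+(t)\,dt$. In particular, $V(f,1)=z(1)-f(0)$. Every optimal $x$ satisfies $x\ge g$ almost everywhere on $\{t:z(1-t)>0\}$, and $x=0$ almost everywhere on $\{t:z(1-t)<0\}$.

**Proof.** Let $\zeta(t)=z(1-t)$ and $w=\zeta_+$, so that $f(t)=\zeta(t)-\int_t^1w$. For feasible $x$, put $X(t)=\int_0^tx$. Fubini's theorem gives

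$$\int_0^1 gw-\int_0^1 fx=\int_0^1 w\,(g+X-x)+\int_0^1(w-\zeta)\,x .$$

Both integrands on the right are nonnegative. Both vanish for $x=\mathbf 1_{\{\zeta>0\}}(g+X)$, where $X$ solves the corresponding linear equation with $X(0)=0$. Hence they vanish almost everywhere for every optimal $x$. ∎

**Lemma 2.** If $z$ and $\tilde z$ solve Eq.(1) for bounded measurable $F$ and $\tilde F$, then $\|z-\tilde z\|\le e\|F-\tilde F\|$.

**Proof.** Apply Gronwall's inequality to $|z-\tilde z|(t)\le\|F-\tilde F\|+\int_0^t|z-\tilde z|$. ∎

We use the following finite description of the data.

**Assumption 2.** Each of $f$ and $g$ is a trigonometric polynomial

$$\sum_{\nu=1}^m\big(a_\nu\cos k_\nu t+b_\nu\sin k_\nu t\big),\qquad a_\nu,b_\nu\in\mathbb Q,\quad k_\nu\in\mathbb Z_{\ge0},\tag{3}$$

given by the list of triples $(a_\nu,b_\nu,k_\nu)$ in binary.

**Theorem 1.** Under Assumptions 1 and 2, $V(f,g)$ can be computed to $n$ bits

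(i) in space polynomial in the input length and $n$;

(ii) in time polynomial in the input length, $n$ and the largest frequency.

**Proof.** (i) We follow [Ko (1983)]. The data and their first derivatives are bounded by some $\Lambda\le2^{\rm poly}$ with $\Lambda\ge1$. Apply Euler's method to $W'=(F+W)_+$, $W(0)=0$, with $2^m$ steps and rounding errors $2^{-2m}$. Accumulate the integral of Lemma 1 along the way, using $z=F+W$. The error is $O(\Lambda^22^{-m})$, and only a counter and two running values are stored.

(ii) By Lemmas 1 and 2, we may replace $f$ and $g$ by Taylor polynomials whose degrees are polynomial in the stated quantities. Root isolation divides $[0,1]$ into polynomially many intervals, each of which either has length at most $\varepsilon$ or carries a constant sign of $F'$.

Where $F'\ge0$, a nonnegative solution stays nonnegative. Where $F'\le0$, a nonpositive solution stays nonpositive. On an interval of constant sign, $z$ therefore changes at most once between the equations $z'=F'$ and $z'=z+F'$. Before the change, $z$ or $e^{-t}z$, respectively, is monotone. Bisection finds a point at which it is within $\varepsilon$ of zero, and we restart there from zero.

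Both linear equations have explicit solutions, which can be integrated explicitly against $g(1-t)$. The short intervals, restarts and roundings amount to a perturbation of $F$. By Lemma 2, a polynomial value of $\log(1/\varepsilon)$ suffices. ∎

We now prepare the passage from smooth functions to the form (3). The objects below depend uniformly on an input string, and $J\le2^{\rm poly}$ is a positive integer.

A function on $[0,1]$, or a sequence on $\{0,\dots,J\}$, is called *sparse* if a sum $\sum_\nu c_\nu e^{i\omega_\nu t}$ within $2^{-n}$ of it can be computed in time polynomial in the input length and $n$. Here $\omega_\nu\in\mathbb Q$ and $c_\nu\in\mathbb Q[i]$. Polynomial-time computable frequencies and coefficients of magnitude at most $2^{\rm poly}$ serve equally well, since they can be rounded. Sparsity is preserved by products of at most three factors, and by linear combinations of polynomially many terms with such coefficients.

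A function $\varphi$ on $\mathbb R$ is called *regular* if it can be evaluated in polynomial time and

$$\|\varphi^{(k)}\|\le A\,C^k(k!)^2\qquad(k\ge0),$$

where $C$ is an absolute constant and $1\le A\le2^{\rm poly}$. Let $\chi=0$ on $(-\infty,0]$, let $\chi=1$ on $[1,\infty)$, and put

$$\chi(x)=\frac{e^{-1/x}}{e^{-1/x}+e^{-1/(1-x)}}\qquad(0<x<1).$$

This is the classical cutoff of Gevrey order 2. Both $\chi$ and $\chi'$ are regular, and so is the product of two regular functions, by Leibniz's rule.

**Lemma 3.**

(1) If $\varphi$ is regular and 1-periodic, and $\omega$ is a rational of polynomial length, then the function $\varphi(\omega t)$ and the sequence $\varphi(\omega j)$ are sparse.

(2) If $(a_j)$ is sparse, and $\varphi$ is regular and vanishes outside $[0,1]$, then $\sum_{j=0}^{J-1}a_j\varphi(Jt-j)$ is sparse.

(3) If $v$ is a real sparse function, then $v(1-t)$ and $\int_0^{1-t}e^{s/2}v(s)\,ds$ can be approximated on $[0,1]$ within $2^{-n}$ by sums (3), in polynomial time.

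**Proof.** (1) Integrating by parts $k$ times gives $|\hat\varphi(m)|\le A\,(Ck^2/(2\pi|m|))^k$. Taking $k$ to be about a small multiple of $\sqrt{|m|}$ gives $|\hat\varphi(m)|=O(Ae^{-c\sqrt{|m|}})$ with $c>0$. Trigonometric interpolation at $2m_0+1$ equally spaced points has error at most $2\sum_{|m|>m_0}|\hat\varphi(m)|$. So $m_0=O((n+\log A)^2)$ suffices.

(2) It is enough to treat $a_j=e^{i\omega j}$. Reducing modulo $2\pi$, we may assume $|\omega|\le4$. Then

$$\sum_{j\in\mathbb Z} e^{i\omega j}\varphi(x-j)=e^{i\omega x}H(x),$$

where $H$ is the 1-periodic extension of $e^{-i\omega x}\varphi(x)$ from $[0,1]$. Since $H$ is regular, part (1) applies with $x=Jt$.

(3) Integrate the approximating sum term by term. It remains to treat $e^{(\mu+i\omega)t}$ with $\mu\in\{0,-\frac12\}$. Let $k$ be an integer nearest to $\omega$, and put $\lambda=\omega-k-i\mu$. On $[0,1]$ we have

$$e^{(\mu+i\omega)t}=e^{ikt}\sum_{m\ge0}\binom{\lambda}{m}(e^{it}-1)^m .$$

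Here $|\binom\lambda m|\le1$ because $|\lambda|\le1$, and $|e^{it}-1|\le2\sin\frac12<0.96$. Truncate after polynomially many terms, expand the powers, and take real parts. ∎

## 3. EVALUATING FORMULAS BY THE DUAL EQUATION

Consider the Möbius maps $S_b(\xi)=\xi+b$ and $U_c(\xi)=\xi/(1-c\xi)$, identified with the matrices

$$S_b=\begin{bmatrix}1&b\\0&1\end{bmatrix},\qquad U_c=\begin{bmatrix}1&0\\-c&1\end{bmatrix}.$$

Products act from right to left. We have $U_cU_{c'}=U_{c+c'}$ and

$$U_c(\xi)-\xi=\frac{c\xi^2}{1-c\xi}\ge0\qquad(c\ge0,\ c\xi<1).\tag{4}$$

We first show that a short excursion of $z$ below zero applies $U_c$ exactly, for $c>0$. Fix $0<\Delta\le1$ and put

$$\chi_1(t)=\chi(16t/\Delta-1),\quad\chi_2(t)=\chi(16t/\Delta-7),\quad\chi_3(t)=\chi(16t/\Delta-14).$$

The *pulse* with parameters $a,p,q$ is

$$
\begin{aligned}
u_{a,p,q}={}&a(-\chi_1+2\chi_2-\chi_3)+\chi_1'\cdot\big(a-(a+p)e^{t-\Delta/4}\big)\\
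&+\chi_2'\cdot a(2t-\Delta)+\chi_3'\cdot\big(a+(q-a)e^{t-3\Delta/4}\big).
\end{aligned}\tag{5}
$$

It is smooth, supported in $[\Delta/16,15\Delta/16]$, and linear in $(a,p,q)$.

**Lemma 4.** Suppose that $a>0$, $y\ge0$, $|y-p|\le a\Delta/16$, and

$$\hat y:=q+U_{1/a}(y-p)\ge0 .$$

Then the solution of Eq.(2) with forcing $u_{a,p,q}$ and $z(0)=e^{-\Delta/4}y$ satisfies $z(\Delta)=e^{\Delta/4}\hat y$. Moreover, $z(t)=ye^{t-\Delta/4}$ on $[0,\Delta/16]$, and

$$z(\Delta/4)=\begin{cases}y-p,&y\ge p,\\-a\log\big(1+(p-y)/a\big),&y<p.\end{cases}\tag{6}$$

**Proof.** Let $\tau=-\log(1-(y-p)/a)$. Then $|\tau|\le\Delta/8$ and $a(e^\tau-1)=U_{1/a}(y-p)$. Define $z_1=ye^{t-\Delta/4}$, $z_4=\hat ye^{t-3\Delta/4}$, and

$$
z_2=\begin{cases}a(1-e^{t-\Delta/4-\tau}),&t\le\Delta/4+\tau,\\-a(t-\Delta/4-\tau),&t\ge\Delta/4+\tau,\end{cases}
\qquad
z_3=\begin{cases}a(t-3\Delta/4+\tau),&t\le3\Delta/4-\tau,\\a(e^{t-3\Delta/4+\tau}-1),&t\ge3\Delta/4-\tau.\end{cases}
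$$

The functions $z_1,z_2,z_3,z_4$ solve Eq.(2) with the constant forcings $0,-a,a,0$. On the supports of $\chi_1',\chi_2',\chi_3'$ we have, respectively,

$$
\begin{aligned}
z_1,z_2&\ge0,& z_2-z_1&=a-(a+p)e^{t-\Delta/4},\\
z_2,z_3&\le0,& z_3-z_2&=a(2t-\Delta),\\
z_3,z_4&\ge0,& z_4-z_3&=a+(q-a)e^{t-3\Delta/4}.
\end{aligned}
$$

Put $z=z_1+\sum_{i=1}^3\chi_i(z_{i+1}-z_i)$. At each time, $z$ is either one of the $z_i$ or a convex combination of two of them with the same sign. The positive part is linear on such combinations. Differentiation therefore gives $z'=z_++u_{a,p,q}$. The assertions follow from $z=z_1$ on $[0,\Delta/16]$, $z(\Delta/4)=z_2(\Delta/4)$ and $z(\Delta)=z_4(\Delta)$. ∎

The inverse of $U_c$ is concave, and no pulse produces it. The next identity computes a conjunction using only $U_c$ with $c>0$.

**Lemma 5.** There is an absolute constant $0<h_0\le10^{-5}$ with the following property. For $0<h\le h_0$ and each choice of sign, there are numbers $\sigma_1^\pm,\dots,\sigma_{16}^\pm$ such that, for all $v,v'\in\{0,1\}$,

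$$(U_hS_{\sigma_{16}^\pm v_{16}})\cdots(U_hS_{\sigma_1^\pm v_1})=U_{16h}\,S_{\pm h^6vv'} .\tag{7}$$

Here $v_i=v$ for $i\in\{1,\dots,4,9,\dots,12\}$, and $v_i=v'$ otherwise. The $\sigma_i^\pm$ are fixed rational functions of $h$ over $\mathbb Q$. They satisfy $\frac12\le|\sigma_i^\pm|\le4$ and have sign $(-1)^{i-1}$.

**Proof.** Let $E=I+O(h^3)$ have determinant 1. We first find $s_1,\dots,s_4$ with

$$U_hS_{s_4}U_hS_{s_3}U_hS_{s_2}U_hS_{s_1}=U_{4h}E.\tag{8}$$

Take $s_1=1$. Then Eq.(8) reads $S_{s_4}(U_hS_{s_3}U_h)S_{s_2}=Q$, where

$$Q=U_{3h}ES_{-1}U_{-h}=\begin{bmatrix}1-h&-1\\-2h+3h^2&1+3h\end{bmatrix}+O(h^3).$$

Since

$$U_hS_sU_h=\begin{bmatrix}1-hs&s\\-2h+h^2s&1-hs\end{bmatrix},$$

the lower left and diagonal entries agree if

$$s_3=\frac{Q_{21}+2h}{h^2},\qquad s_4=\frac{Q_{11}-1+hs_3}{Q_{21}},\qquad s_2=\frac{Q_{22}-1+hs_3}{Q_{21}} .$$

The remaining entries then agree, because both determinants are 1 and $Q_{21}\ne0$. These formulas give $(s_1,s_2,s_3,s_4)=(1,-3,3,-1)+O(h)$. If every $s_i$ is multiplied by a bit $v$, the left side of Eq.(8) becomes $U_{4h}E^v$.

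Now put $\mu=1+h^3$ and $b=\pm h^6/(\mu^2-1)=O(h^3)$. Define

$$K_1=\operatorname{diag}(\mu^{-1},\mu),\qquad K_2=S_b,\qquad K_3=K_1^{-1},\qquad K_4=S_{-b}.$$

Apply Eq.(8) to $E_j=U_{4h}^{\,j-1}K_jU_{4h}^{\,1-j}=I+O(h^3)$ for $j=1,\dots,4$, with the bits $v,v',v,v'$. The product of the four blocks is

$$U_{4h}E_4^{v'}\,U_{4h}E_3^{v}\,U_{4h}E_2^{v'}\,U_{4h}E_1^{v}
=U_{16h}K_4^{v'}K_3^vK_2^{v'}K_1^v=U_{16h}S_{b(\mu^2-1)vv'} .$$

This is Eq.(7). ∎

Let $\Phi=\exists x_1\forall x_2\cdots\exists x_{D-1}\forall x_D\,\phi(x_1,\dots,x_D)$ be a quantified Boolean formula, with $D$ even. Deciding its truth is PSPACE-complete [Stockmeyer and Meyer (1973)].

Take the full binary tree of depth $D$. Give its leaves the values of $\phi$. Give an inner node the value $1-vv'$, where $v,v'$ are the values of its children. Two successive levels compute a disjunction of conjunctions, so the root $\nu_0$ receives the truth value of $\Phi$. We write $v(\nu)$ for the value of a node $\nu$.

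Fix $0<h\le h_0$. For $s\ne0$ put

$$r(s)=|s|/h^6,\qquad\alpha(s)=16h/r(s).$$

For each node $\nu$ we define a word $P(\nu,s)$ in the letters $S_b$ and $U_c$. We refer to it as a *call* of amplitude $s$. Write $r=r(s)$ and $\alpha=\alpha(s)$.

*If $\nu$ is a leaf* with value $v$, let $\lambda=\sqrt{\alpha\cdot(sv+|s|)}$ and $c=\alpha/(2-\lambda)$. Put

$$P(\nu,s)=S_{-\lambda/\alpha}\,U_c\,S_{\lambda/c}\,U_c\,S_{-\lambda/\alpha}\,S_{sv}.\tag{9}$$

*If $\nu$ is an inner node*, let $s_i=r\sigma_i^-$ when $s>0$, and $s_i=r\sigma_i^+$ when $s<0$. Let $\nu_i$ be the first or second child of $\nu$ according as $v_i$ is $v$ or $v'$ in Lemma 5. With $c_i=h/r-\alpha(s_i)$, put

$$P(\nu,s)=\big(U_{c_{16}}P(\nu_{16},s_{16})\big)\cdots\big(U_{c_1}P(\nu_1,s_1)\big)\,S_s.\tag{10}$$

The *total shift* of a word is the sum of the subscripts of its $S$-letters.

**Lemma 6.**

(1) As a matrix, $P(\nu,s)=U_{\alpha(s)}S_{s\,v(\nu)}$.

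(2) Every letter $U_c$ has $c>0$. If the word is applied to a point of $[-r(s),r(s)]$, every letter $U_c$ acts on a point $\xi$ with $c|\xi|\le100h$.

(3) The total shift equals $|s|$ times a number that depends only on $h$, the height of $\nu$ and the sign of $s$.

**Proof.** We use induction on the height of $\nu$.

*Case 1. $\nu$ is a leaf.* We have $\lambda\le\sqrt{32h^7}\le h$, so $0<c\le\alpha$. Direct multiplication gives

$$U_cS_{\lambda/c}U_c=\begin{bmatrix}1-\lambda&\lambda/c\\-\alpha&1-\lambda\end{bmatrix}.$$

Multiplying on both sides by $S_{-\lambda/\alpha}$ yields $U_\alpha$, which proves (1). At the first $U$-letter, $c|\xi|\le2r\alpha+\lambda\le33h$. At the second, $c|\xi|\le33h/(1-33h)+\lambda\le35h$. This proves (2). The total shift is $sv-\lambda^2/\alpha=-|s|$, which proves (3).

*Case 2. $\nu$ is an inner node.* Since $\alpha(s_i)\le32h^7/r$, we have $h/(2r)\le c_i\le h/r$. By induction, the $i$th bracket in Eq.(10) equals $U_{h/r}S_{s_iv(\nu_i)}$. Conjugate Eq.(7) by $\xi\mapsto r\xi$. It shows that the product of the brackets is $U_\alpha S_{-svv'}$. Together with the letter $S_s$, this proves (1).

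After $S_s$, the point has modulus at most $2r$. In each bracket, the shift moves it by at most $4r$. By Eq.(4), a map $U_c$ with $0\le c\le h/r$ moves a point of modulus at most $81r$ by at most $r$. Hence the point has modulus at most $82r$ before and after each subcall. Since $82r\le r(s_i)$, the induction hypothesis applies to every subcall. The letters $U_{c_i}$ act with $c_i|\xi|\le82h$. This proves (2).

Part (3) follows from Eq.(10) and the induction hypothesis. ∎

Shifts need not be executed: they can be absorbed into a moving origin. Apply $P(\nu_0,1)$ to the point $0$. At each stage let $\xi$ be the current point, let $-o$ be the sum of the shifts so far, and put $\eta=\xi+o$. An $S$-letter leaves $\eta$ unchanged, whereas $U_c$ acts by

$$\eta\longmapsto o+U_c(\eta-o).\tag{11}$$

We call $o$ the *centre* of this letter. By Eq.(4), $\eta$ is nondecreasing from its initial value 0. Let $-\theta$ be the total shift of $P(\nu_0,1)$. By Lemma 6, the final value of $\eta$ satisfies

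$$\eta_{\rm fin}=\theta\ \text{ if $\Phi$ is false},\qquad\eta_{\rm fin}\in[\theta+1,\theta+2]\ \text{ if $\Phi$ is true}.\tag{12}$$

The next lemma describes all the exponentially many maps (11) by one small circuit. The circuit must be independent of $h$, because $h$ will be chosen from its size.

**Lemma 7.** From $\Phi$ alone one can construct, in polynomial time, a Boolean circuit with the following properties. It has $R$ wires, with the inputs numbered first, and its gates have at most two inputs.

(1) Its accepted inputs, in lexicographic order, correspond to the $U$-letters of $P(\nu_0,1)$ in their order of execution.

(2) For each rational $h\in(0,h_0]$ there are numbers $A_l\ge0$ and $O_l$ such that

$$\frac1c=\sum_{l=1}^RA_ld_l,\qquad o=\sum_{l=1}^RO_ld_l$$

whenever $d_1,\dots,d_R$ are the wire values on the input corresponding to a letter $U_c$ with centre $o$.

(3) The numbers $A_l$, $O_l$ and $\theta$ can be computed to $n$ bits in time polynomial in $|\Phi|$, $n$ and the length of $h$.

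**Proof.** A leaf call has 6 *parts*, namely its letters. An inner call has 33 parts: one shift, 16 subcalls and 16 letters $U_{c_i}$. Number the parts in order of execution. Label each letter of the whole word by the list of part numbers leading to it, padded with zeros to $D+1$ entries of six bits. Lexicographic order of labels is then the order of execution.

A call at depth $k$ has

$$|s|=h^{-6k}\prod_{i,\pm}|\sigma_i^\pm|^{m_i^\pm},$$

where $m_i^\pm$ counts the uses of $\sigma_i^\pm$ on the path from the root. Define the *type* of the call to consist of $k$, the sign of $s$, and these 32 counts. There are at most $2(D+1)^{33}$ types. The types along a path can be computed without knowing $h$, since the signs in Lemma 5 do not depend on $h$.

For a given letter, record one triple for each call containing it. The triple consists of the type of the call, the number of the part containing the letter, and the leaf value (taken as 0 for an inner call). These triples are distinct, as their depths differ.

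Let the circuit accept the labels of $U$-letters. Give it one wire for every possible triple, indicating whether that triple is recorded. This is a polynomial-time computation, which evaluates $\phi$ at most once, so such a circuit can be constructed in polynomial time.

The shifts preceding a letter lie in the earlier parts of the calls containing it. By Lemma 6(3), the contribution of each such call depends only on its triple. Let $O_l$, on the wire of that triple, be the negative of this contribution. Let $A_l=1/c$ if the part named by the triple is a letter $U_c$. Set all other coefficients to zero. This proves (2).

The amplitudes, and the total shifts in Lemma 6(3), are rationals of polynomial length obtained by recursion over the levels. The coefficients require only polynomially many further arithmetic operations and the square roots in Eq.(9). This proves (3). ∎

## 4. THE COMPLEXITY OF SOLVING (SP)

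**Theorem 2.** Let $\beta=\gamma=T=1$. From a quantified Boolean formula $\Phi$ and a positive integer $N$ in unary, one can compute in polynomial time functions $f$ and $g$ of the form (3), with $g\ge1$ on $[0,1]$, and rationals $\theta_1$ and $\theta_2>0$, such that:

(i) $V(f,1)\ge\theta_1+1$ if $\Phi$ is true, and $V(f,1)\le\theta_1$ if $\Phi$ is false;

(ii) $V(f,g)\ge2^N\theta_2$ if $\Phi$ is true, and $V(f,g)\le\theta_2$ if $\Phi$ is false.

Consequently, under Assumptions 1 and 2, computing $V(f,g)$ to $n$ bits is PSPACE-complete, even for $g\equiv1$. For general $g$ and some constant $\delta>0$, it is PSPACE-hard to approximate $V(f,g)$ within a factor $2^{\ell^\delta}$, where $\ell$ is the input length.

**Proof.** *Step 1. Slots.* Take the circuit of Lemma 7 and put

$$J=3^R,\qquad\Delta=1/J,\qquad h=\Delta/1600 .$$

By adding redundant wires, we may assume that $R$ exceeds any fixed constant. In particular, $h\le h_0$. Let $\varepsilon=2^{-N-N_0}$, where the absolute constant $N_0\ge7$ is fixed in Step 6.

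Slot $j$ is the interval $[j\Delta,(j+1)\Delta)$, for $0\le j<J$. Write $j=\sum_{l=1}^Rd_l3^{R-l}$ in base 3. Call $j$ *valid* if $d_1,\dots,d_R$ are the wire values of the circuit on an accepted input. Since the inputs come first, the valid slots correspond in increasing order to the $U$-letters of $P(\nu_0,1)$. Their digits are 0 or 1, so they all satisfy $j<J/2$.

*Step 2. Parameters of the pulses.* Let $\psi$ be the 1-periodic function equal to $\chi(12x+1)\chi(3-12x)$ on $[-\frac12,\frac12]$. Put $\psi_d(x)=\psi(x-d/3)$ for $d=0,1,2$. Then $0\le\psi_d\le1$, and on $[d'/3,\,d'/3+1/6]$ the function $\psi_d$ equals 1 if $d=d'$ and 0 otherwise. Define

$$B_{l,d}(j)=\psi_d\big(j/3^{R-l+1}\big).$$

If no digit after $d_l$ equals 2, the fractional part of $j/3^{R-l+1}$ lies in $[d_l/3,\,d_l/3+1/6]$. In that case $B_{l,d}(j)$ is the indicator of $d_l=d$.

Each gate forbids some patterns of values on at most three wires. Acceptance forbids one value on one wire. Regard a pattern as a set of pairs $(l,d)$, and let

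$$\Pi(j)=\sum_lB_{l,2}(j)+\sum_{\text{forbidden patterns }\mathcal P}\ \prod_{(l,d)\in\mathcal P}B_{l,d}(j).$$

If $j$ has a digit 2, its last such digit gives $\Pi(j)\ge1$. Otherwise $\Pi(j)$ counts the forbidden patterns that occur. Thus $\Pi(j)=0$ for valid $j$, and $\Pi(j)\ge1$ for all other $j$.

Choose an integer $L\ge|\theta|+2+\sum_l|O_l|$ of polynomial length, and put $M=16JL^2/\varepsilon$. Define

$$a_j=\sum_lA_lB_{l,1}(j)+M\,\Pi(j),\qquad o_j=\sum_lO_lB_{l,1}(j),$$

$$p_j=o_j-\theta\psi_2(j\Delta),\qquad q_j=o_j-\theta\psi_2((j+1)\Delta).$$

In a valid slot, $1/a_j$ and $o_j$ are the subscript and the centre of the corresponding letter. In every other slot $a_j\ge M$, which makes $U_{1/a_j}$ nearly the identity. The terms containing $\psi_2$ are needed only for (ii).

*Step 3. The profit function.* Put

$$u(t)=\sum_{j=0}^{J-1}e^{j\Delta/2}\,u_{a_j,p_j,q_j}(t-j\Delta).$$

By Eq.(5), there are regular functions $\varphi_1,\varphi_2,\varphi_3$, vanishing outside $[0,1]$, such that

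$$e^{-\Delta x/2}u_{a,p,q}(\Delta x)=a\varphi_1(x)+p\varphi_2(x)+q\varphi_3(x).$$

Therefore

$$e^{-t/2}u(t)=\sum_j\big(a_j\varphi_1+p_j\varphi_2+q_j\varphi_3\big)(Jt-j).$$

The sequences $a_j,p_j,q_j$ are sparse by Lemma 3(1). Hence $e^{-t/2}u(t)$ is sparse by Lemma 3(2). By Lemma 3(3), we can compute in polynomial time an $f$ of the form (3) with

$$\Big|f(1-t)-\int_0^tu\Big|\le\varepsilon\qquad(0\le t\le1).\tag{13}$$

Let $z$ solve Eq.(1) for this $f$.

*Step 4. A comparison trajectory.* Put $\eta_0=0$. Obtain $\eta_{j+1}$ from $\eta_j$ by Eq.(11) if $j$ is valid, and put $\eta_{j+1}=\eta_j$ otherwise. Then $0\le\eta_j\le\eta_{\rm fin}$, and $\eta_j=\eta_{\rm fin}$ for $j>J/2$. Define

$$y_j=\eta_j-\theta\psi_2(j\Delta).$$

For $j\le J/2$ we have $y_j=\eta_j$. For $j>J/2$, the number $y_j$ is a convex combination of $\eta_{\rm fin}$ and $\eta_{\rm fin}-\theta$. So $y_j\ge0$ for all $j$.

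We apply Lemma 4 in slot $j$ with $y=y_j$. Here $y_j-p_j=\eta_j-o_j$, and there are two cases.

*Case 1. $j$ is valid.* Lemma 6(2) gives $|\eta_j-o_j|\le100ha_j=a_j\Delta/16$. By Eq.(11), $\hat y=y_{j+1}$.

*Case 2. $j$ is not valid.* Now $|\eta_j-o_j|\le L\le a_j\Delta/16$. By Eq.(4), $0\le\hat y-y_{j+1}\le2L^2/M$.

In both cases the hypotheses of Lemma 4 hold. On slot $j$, let $z^*$ be the solution given by that lemma, translated to the slot and multiplied by $e^{j\Delta/2}$. Then

$$z^*(j\Delta)=e^{j\Delta/2-\Delta/4}y_j,$$

and we use this formula with $j=J$ to define $z^*(1)$.

The function $z^*$ starts at 0 and solves Eq.(2) with forcing $u$ inside every slot. Its jumps have total size at most $2e^{1/2}JL^2/M\le\varepsilon/4$. It therefore solves Eq.(1) for a function within $\varepsilon/4$ of $\int_0^tu$. Lemma 2 and Eq.(13) give

$$\|z-z^*\|\le4\varepsilon.\tag{14}$$

*Step 5. Proof of (i).* Let $\kappa=e^{1/2-\Delta/4}>1.6$. Since $\psi_2(1)=0$, we have $y_J=\eta_{\rm fin}$. By Lemma 1 and Eq.(14),

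$$\big|V(f,1)+f(0)-\kappa\eta_{\rm fin}\big|\le4\varepsilon<0.04 .$$

By Eq.(12), any rational $\theta_1$ within $0.1$ of $\kappa\theta-f(0)+0.3$ satisfies (i).

*Step 6. Proof of (ii).* Let $\rho$ be the 1-periodic function equal to $\chi(32x)\chi(2-32x)$ on $[0,1]$. It is supported in $[0,\frac1{16}]$ modulo 1. Put

$$G(t)=\rho(t-\tfrac23)\,\rho(Jt).$$

Then $G$ is sparse, $0\le G\le1$, and $\int_0^1G=(\int_0^1\rho)^2+O(1/J)\ge c_0$ for an absolute constant $c_0>0$.

If $G(t)>0$, then $t$ lies in the first sixteenth of a slot $j$ with $j\Delta\in[\frac23,\frac56]$. For such a slot, $y_j=\eta_{\rm fin}-\theta$. By Lemma 4 and Eq.(12), $z^*(t)=0$ if $\Phi$ is false, and $z^*(t)\ge1$ if $\Phi$ is true.

Let $Z$ be 1 plus three times the sum of the moduli of the coefficients of $f$. Then $\|z\|\le Z$ by Lemma 2. Put $K=Z/\varepsilon$. Apply Lemma 3(3) to $2+KG$ to find $g$ of the form (3) with

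$$1+KG(t)\le g(1-t)\le3+KG(t).$$

By Lemma 1 and Eq.(14),

$$V(f,g)\le3Z+4\varepsilon K=7Z\quad\text{if $\Phi$ is false},$$

$$V(f,g)\ge Kc_0(1-4\varepsilon)\ge\frac{c_0Z}{2\varepsilon}\quad\text{if $\Phi$ is true}.$$

Take $\theta_2=7Z$, and fix $N_0$ so that $2^{N_0}\ge14/c_0$. This proves (ii).

Completeness follows from (i) and Theorem 1(i). For the last assertion, take $N=|\Phi|$ in (ii), so that $\ell$ is polynomial in $N$. ∎

Hardness of the value does not by itself make solutions complicated. For $\gamma=0$, the value is an integral, while the optimal solution is simply $g\mathbf 1_{\{f>0\}}/\beta$. PSPACE-hardness does have a consequence for solutions. Recall that the counting hierarchy is

$$\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots\subseteq\mathrm{PSPACE}.$$

**Corollary 1.** Suppose that every instance satisfying Assumptions 1 and 2 has a feasible step solution with the following properties. Its objective value is at least $V(f,g)/2$. It is constant on each interval of a uniform partition into $2^{\rm poly}$ intervals. A circuit of polynomial size outputs its values, as fixed-point binary numbers, from the index of the interval. Then $\mathrm{PSPACE}=\mathrm{CH}$.

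**Proof.** Take the instance of Theorem 2(ii) with $N=4$, and guess such a circuit for $x$. With a #P oracle, one can compute $\int_0^tx$ and $\int_0^1fx$ to polynomially many bits in polynomial time.

Test the constraint approximately at all points of a sufficiently fine grid of exponential size. This universal test can be made to accept every feasible $x$, and to accept only nonnegative $x$ with $x(t)-\int_0^tx\le g(t)+1\le2g(t)$ for all $t$. For an accepted $x$, the function $x/2$ is feasible.

If $\Phi$ is false, every accepted $x$ has objective value at most $2\theta_2$. If $\Phi$ is true, some accepted $x$ has objective value at least $8\theta_2$. Hence $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\mathrm{NP}^{\#\mathrm P}}\subseteq\mathrm{CH}$. ∎

Finally, we drop Assumption 2 and place all formulas in one program. A Lipschitz function is *polynomial-time computable* if its value at a rational $t$ can be computed to $n$ bits in time polynomial in $n$ and the length of $t$.

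**Theorem 3.** Let $\beta=\gamma=T=1$ and $g\equiv1$. There are a polynomial-time computable $f\in C^\infty[0,1]$ and a polynomial-time map from quantified Boolean formulas $\Phi$ to rationals $t_\Phi\in(0,1)$ such that

$$z(1-t_\Phi)\ge2^{-{\rm poly}(|\Phi|)}\ \text{ if $\Phi$ is true},\qquad z(1-t_\Phi)\le-2^{-{\rm poly}(|\Phi|)}\ \text{ if $\Phi$ is false}.$$

Thus, almost everywhere near $t_\Phi$, every optimal solution satisfies $x\ge1$ if $\Phi$ is true, and $x=0$ if $\Phi$ is false.

**Proof.** Regard each binary string of length $n$ as a formula with $D=2n$, by adding dummy variables. Treat ill-formed strings as false formulas. Put

$$s_*=U_h\big(U_{\alpha(1)}(1)-\tfrac12\big)-U_h(-\tfrac12)>0,$$

and apply to the point 0 the word

$$P(\nu_0,-s_*)\;S_{-U_h(-1/2)}\;U_h\;S_{-1/2}\;P(\nu_0,1).$$

Call the displayed letter $U_h$ *marked*. By Lemma 6, it acts at $-\frac12$ if $\Phi$ is false, and at a point of $[\frac12,1]$ if $\Phi$ is true. The last call starts at $s_*v(\nu_0)$ and ends at 0. Every $U$-letter acts with $c|\xi|\le100h$. The final value $\theta_*$ of $\eta$ is the negative of the total shift, whether $\Phi$ is true or false.

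Replace each letter $U_c$ with centre $o$ by the pulse $u_{1/c,o,o}$, and append the pulse $u_{1,\theta_*,0}$. The number $m_n\le2^{O(n)}$ of pulses depends only on $n$. Place them in consecutive slots of length $\Delta=1600h$, and multiply the pulse in slot $j$ by $e^{j\Delta/2}$. Call this row of slots a *window*.

By Lemma 4, the solution of Eq.(2) that enters the window at 0 also leaves it at 0. By Eq.(6), its value one quarter of the way through the marked slot is at least $\frac12$ if $\Phi$ is true, and at most $-\frac14$ if $\Phi$ is false.

Fix a small rational $c_1>0$. Divide $I_n=[c_12^{-n},c_12^{1-n}]$, for $n\ge1$, into $2^n$ windows, one for each string of length $n$. This determines $\Delta=c_14^{-n}/m_n$, and $h\le h_0$ if $c_1$ is small. The parameters of any specified pulse are at most $2^{{\rm poly}(n)}$ in modulus. They can be computed in polynomial time by descending through Eq.(10) and using Lemma 6(3).

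We must also be able to compute the integral of the forcing. Let $\Gamma_n=2^{{\rm poly}(n)}$ bound the modulus of this integral over any one slot of $I_n$. In the local time of a slot, put $\rho_\Delta(t)=\rho(t/\Delta)$, with $\rho$ as in Step 6 above. The solution is nonnegative where $\rho_\Delta>0$. Hence adding $b(\rho_\Delta'-\rho_\Delta)$ to the forcing, with $b\ge0$, merely adds $b\rho_\Delta$ to the solution. This does not change its values at the ends or at the quarter point of the slot, and it lowers the integral of the forcing by $b\int\rho_\Delta$.

Choose $b$ in each slot so that the integral becomes exactly $-\Gamma_n$. By Lemma 3(1), applied to the rescaled profiles of a slot, we can compute $b$, and the integral over any part of the slot, in polynomial time.

On $I_n$, the solution and the derivatives of the forcing of orders $0,\dots,n$ are bounded by $2^{{\rm poly}(n)}$. Multiply the solution and the forcing by a number $\varepsilon_n=2^{-{\rm poly}(n)}$ that reduces all these bounds to $2^{-n}$. Extend both by zero to the rest of $[0,1]$, and call them $z$ and $u$. All derivatives of $u$ tend to zero at 0, so $u\in C^\infty[0,1]$. The function $z$ solves Eq.(1) with $F(t)=\int_0^tu$.

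For $t\in I_n$, the value $F(t)$ is the sum of three terms:

- the series $-\sum_{k>n}2^km_k\varepsilon_k\Gamma_k$, whose $k$th term has modulus at most $4^{-k}$;
- $-\varepsilon_n\Gamma_n$ times the number of complete slots of $I_n$ before $t$;
- an integral over part of one slot.

Also $|F|\le2^{-n}$ on $I_n$, so the answer 0 suffices when $n$ exceeds the number of bits requested. Hence $f(t)=F(1-t)$ is polynomial-time computable.

Let $1-t_\Phi$ be the quarter point of the marked slot of $\Phi$. There $z$ has the required sign and $|z|\ge\varepsilon_n/4$. The assertion about $x$ follows from Lemma 1 and the continuity of $z$. ∎

**Remarks:**

(1). In Theorem 3, the function $W=z-F$ solves $W'=\max\{0,W+F(t)\}$ with $W(0)=0$. Thus the PSPACE-hardness theorem of [Kawamura (2010)] holds for this one convex nonlinearity, with $F$ smooth.

(2). The substitution $y=e^{-t/2}z$ turns Eq.(2) into $y'=\frac12|y|+e^{-t/2}u$, and $e^{-t/2}u$ is sparse in the proof of Theorem 2. It is therefore also PSPACE-hard to compute $y(1)$ to $n$ bits for $y'=\frac12|y|+v(t)$, $y(0)=0$, given $v$ of the form (3).

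(3). The value $V(f,g)$ is positively homogeneous in each argument. We may therefore rescale the instances of Theorem 2 so that $f$, $g$ and their Lipschitz constants are bounded by 1. The ratio in (ii) is unchanged, while the additive gaps become exponentially small, in agreement with the error bound of [Wen (2009)].

(4). Theorem 2 is a worst-case result that uses exponentially large frequencies. By Theorem 1(ii), it cannot hold for polynomially bounded frequencies unless P = PSPACE.
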